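\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Near-minimax estimation of the effect of temperature on ice accumulation under monotone thinning, for an arbitrary temperature record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately a single ice core can determine the response of accumulation to temperature, when the response curve and the thinning function are unknown monotone functions. This is an additive isotonic regression whose design lies on a curve. We use mean absolute error, a given bound on the total variation of the two components, and Gaussian errors of known covariance that are independent or sampled from an Ornstein--Uhlenbeck process. For every temperature record and every sample size $n$, we prove that the minimax risk for the response curve lies between $c\Lambda/\log n$ and $\Lambda$. Here $c$ is a universal constant and $\Lambda$ is the value of an explicit convex program, whose solution is a linear estimator with risk at most $\Lambda$. No condition is placed on the design or on the strength of the serial correlation. The logarithmic factor cannot be reduced. We also show that, for a continuous temperature path with null level sets and no sampled ties, uniformly consistent estimation is possible exactly when every interior level is crossed infinitely often, provided the error covariance has norm $o(n)$. For fractional Brownian paths and errors with spectrum bounded above and below, we find the rate up to logarithms on intervals of positive local time.
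\end{abstract}

\section{Introduction}\label{s1}

How much more snow Antarctica retains in a warmer climate is a major unknown in the mass balance of its ice sheet. Deep ice cores record temperature and layer thickness over several glacial cycles. The layers, however, have been thinned by an unknown amount that grows with age. \cite{SS} proposed to separate the two effects through the model
\begin{equation}\label{source}
y_i=\log(1+\gamma x_i)+\log g(z_i)+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
Here $y_i$ is the logarithm of the apparent accumulation rate, $x_i$ is the temperature, $z_i$ is the age, $g$ is decreasing, and the errors come from an Ornstein--Uhlenbeck (OU) process. They proved that least squares is consistent if the limiting criterion has a unique minimum, and assessed the assumed linear response graphically. They also raised the questions of a more efficient method under correlated errors and of non-uniform sampling.

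A more basic question is how much a given core can reveal about the response to temperature, by any method and without a presumed functional form. The difficulty is that a core has only one temperature at each age. Every function of temperature is therefore also a function of age, an extreme case of concurvity \citep{BHT}. Moreover, the record is a single irregular history that the analyst cannot choose. A useful answer has to apply to that particular record.

The available theory does not give such an answer. For the additive isotonic model of \cite{Bacchetti}, the components have been studied under random designs with regular joint densities \citep{MY} and under full lattice designs \citep{GS,Ren}. The partly linear theory of \cite{Huang02} needs the covariate to vary at a fixed value of the trend variable. \cite{DS} and \cite{Huang26} show that a rough covariate can make its effect estimable in the presence of a confounder, which they model as a random field. Our trend is an arbitrary monotone function, and may depend on the temperature record.

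For arbitrary designs, linear estimators are known to be nearly minimax for a single linear functional \citep{Donoho}, and hence, up to a logarithm, in the supremum norm. \cite{JN} proved near-optimality for other losses, including absolute error, when the parameter set is a spectratope, such as a box or an intersection of ellipsoids. A bound on total variation gives an $\ell_1$-ball instead. Their theorem does not cover this case, and on $\ell_1$-balls linear estimators can lose a power of the dimension \citep{DLM}.

In this article we determine the minimax mean absolute error for the whole response curve, up to one logarithm, for every design. The main result is Theorem~\ref{thm2}. It assumes a bound on total variation and a Gaussian Markov error structure that includes independent errors and OU errors at arbitrary sampling times. The estimator can be read as a system of flows that compares temperatures through slices of similar age. Network descriptions of two-way models are familiar in the unconstrained case \citep{JW}. Our lower bound is a noisy analogue of the multicommodity max-flow min-cut theorem of \cite{LR}. Its proof borrows the randomly ordered partitions of \cite{CKR} and the telescoping argument of \cite{FRT}. The additional task is to keep each part of the partition statistically undetectable, which we do by optimizing the distribution of the random order.

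Section~\ref{s2} describes the model and the estimator. Section~\ref{s3} states the finite sample results. Section~\ref{s4} applies them to continuous temperature paths, and Section~\ref{s5} discusses their scope. All proofs are in the supplementary material.

\section{The model and the method}\label{s2}

Let $z_1<\cdots<z_n$, and write $h_i=-\log g(z_i)$. We replace \eqref{source} by
\begin{equation}\label{model}
y_i=f(x_i)-h_i+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $f$ and $h$ are non-decreasing, and $\varepsilon\sim N(0,\Sigma)$ for a given positive definite $\Sigma$. The temperatures $x_i$ are arbitrary fixed numbers, and ties are allowed. Denote their distinct values by $u_1<u_2<\cdots$.

The parameter is $\theta=(f,h)$, and the mean vector $r(\theta)$ has entries $f(x_i)-h_i$. Let $E$ be the set of \emph{steps}, namely the pairs $(u_a,u_{a+1})$ of consecutive temperatures and the pairs $(z_j,z_{j+1})$ of consecutive ages. For $e\in E$, let $\nabla_e\theta$ be the increment of $f$ or $h$ across $e$. Define the variation and the energy of any pair $\theta$, monotone or not, by
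\[
\TV(\theta)=\TV(f)+\TV(h)=\sum_{e\in E}|\nabla_e\theta|,
\qquad
\En(\theta)=r(\theta)^\top\Sigma^{-1}r(\theta).
\]
For a given $V>0$, the parameter space is
\[
\Theta=\{\theta:\ \nabla_e\theta\ge0\text{ for all }e\in E,\ \ \TV(\theta)\le V\}.
\]

Let $m$ be a probability vector on the observed temperatures, with support $\mathcal S$ of size $N\ge2$. It specifies the temperatures of interest, and the usual choice is the empirical distribution. Since a constant can be moved between $f$ and $h$, the target is $f-\bar f$, where $\bar f=\sum_v m_vf(v)$. The minimax risk is
\begin{equation}\label{risk}
R=\inf_{\tilde f}\ \sup_{\theta\in\Theta}\ \E_\theta\sum_{v\in\mathcal S}m_v\left|\tilde f(v)-\{f(v)-\bar f\}\right|,
\end{equation}
where the infimum is over all estimators.

We estimate $f(v)-\bar f$ by a contrast $w_v^\top y$, with $\sum_iw_{vi}=0$. Summation by parts gives its bias as
\begin{equation}\label{bias}
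w_v^\top r(\theta)-\{f(v)-\bar f\}=\sum_{e\in E}F_v(e)\nabla_e\theta,
\end{equation}
where
\[
F_v(e)=
\begin{cases}
\sum_{i:\,x_i>u_a}w_{vi}-\one\{v>u_a\}+\sum_{u>u_a}m_u, & e=(u_a,u_{a+1}),\\[2pt]
-\sum_{i>j}w_{vi}, & e=(z_j,z_{j+1}).
\end{cases}
\]
The contrasts are chosen jointly, by solving
\begin{equation}\label{program}
\Lambda=\min_{(w_v)}\left\{\sum_{v\in\mathcal S}m_v\,(w_v^\top\Sigma w_v)^{1/2}+V\max_{e\in E}\sum_{v\in\mathcal S}m_v|F_v(e)|\right\}.
\end{equation}
The estimator is $\hat f(v)=w_v^\top y$ for a minimizer of \eqref{program}. This is a second order cone program of size polynomial in $n$. It does not involve the responses, and it uses the temperatures and ages only through their ranks.

\section{Near-optimality of the estimator}\label{s3}

Let $\mathcal M$ be the set of vectors $\mu=(\mu_e)_{e\in E}$ with $\mu_e\ge0$ and $\sum_e\mu_e\le V$. Each of them allocates the available variation among the steps. Put
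\[
D_\mu(v)=\max\left\{f(v)-\bar f:\ |\nabla_e\theta|\le\mu_e\text{ for all }e\in E,\ \ \En(\theta)\le1\right\}.
\]
This is the largest change at $v$ that respects the allocation and cannot be reliably detected.

\begin{theorem}\label{thm1}
In model \eqref{model}, the following hold for every positive definite $\Sigma$.
\begin{enumerate}[(i)]
\item The maximum risk of $\hat f$ over $\Theta$ is at most $\Lambda$. The maximum risk of every affine estimator is at least $\Lambda/4$.
\item $\displaystyle\Lambda=\max_{\mu\in\mathcal M}\sum_{v\in\mathcal S}m_vD_\mu(v)$.
\end{enumerate}
\end{theorem}

Part (ii) is not yet a lower bound for $R$. It uses a different perturbation for each $v$, and each of these may use up all the variation. We need one prior on $\Theta$ that makes many temperatures hard to estimate at once. We construct it under the following assumption.

\begin{assumption}\label{Aerror}
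There are numbers $p_i>0$ and $q_i\ge0$ such that, for all $r\in\mathbb R^n$,
\[
r^\top\Sigma^{-1}r=\sum_{i=1}^np_ir_i^2+\sum_{i=1}^{n-1}q_i(r_{i+1}-r_i)^2 .
\]
\end{assumption}

Independent errors with arbitrary variances satisfy Assumption~\ref{Aerror} with $q_i=0$. So does a stationary OU process sampled at arbitrary increasing times. Indeed, take its variance to be one, and let $a_i\in[0,1)$ be the correlation of $\varepsilon_i$ and $\varepsilon_{i+1}$. The quadratic form is then $r_1^2+\sum_i(r_{i+1}-a_ir_i)^2/(1-a_i^2)$. With $a_0=a_n=0$, this gives
\[
q_i=\frac{a_i}{1-a_i^2},\qquad p_i=\frac1{1+a_{i-1}}-\frac{a_i}{1+a_i}>0 .
\]
In particular, the error model of \cite{SS} is covered at every sample size.

\begin{theorem}\label{thm2}
There is a universal constant $c>0$ such that, under Assumption~\ref{Aerror},
\[
\frac{c\,\Lambda}{\log N}\le R\le\Lambda
\]
for every $n$, every record $x_1,\ldots,x_n$, every $V>0$ and every $m$ with $N\ge2$ support points.
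\end{theorem}

Since $N\le n$, the computable number $\Lambda$ gives the attainable accuracy for the record at hand within a factor of order $\log n$. The constant does not deteriorate as the serial correlation approaches one. The next theorem shows that the logarithm is needed.

\begin{theorem}\label{thm3}
Let $\Sigma$ be the identity, $V=1$, and $m$ the empirical distribution. There are universal constants $c,C>0$ such that, for every large $N$, some record of length $N^3$ with $N$ distinct temperatures has
\[
R\le C/N\qquad\text{and}\qquad\Lambda\ge c(\log N)/N .
\]
\end{theorem}

By Theorems~\ref{thm1}--\ref{thm3}, the largest possible advantage of nonlinear over linear estimators under Assumption~\ref{Aerror} is of exact order $\log N$.

\section{Consistency and rates of convergence}\label{s4}

We now let $x_i=x(i/n)$ for a path $x$ on $[0,1]$, keep $V$ fixed, and add the subscript $n$ to $R$, $\Lambda$ and $\Sigma$. When the path is random, risks are computed conditionally on it.

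\begin{assumption}\label{Atemp}
The path $x$ is continuous, each of its level sets has Lebesgue measure zero, and $x_1,\ldots,x_n$ are distinct for each $n$.
\end{assumption}

The number of crossings $k(u)$ of a level $u$ is the supremum of those $k$ for which $x-u$ takes strictly alternating signs at some times $t_0<\cdots<t_k$. We call $u$ \emph{interior} if $\min x<u<\max x$.

\begin{theorem}\label{thm4}
Let Assumption~\ref{Atemp} hold, let $m$ be the empirical distribution, and suppose that the operator norm of $\Sigma_n$ is $o(n)$.
\begin{enumerate}[(i)]
\item If $k(u)=\infty$ for every interior level $u$, then $\Lambda_n\to0$.
\item If $k(u)<\infty$ for some interior level $u$, and $\xi$ is the Lebesgue measure of $\{t:x(t)>u\}$, then
\[
\liminf_{n\to\infty}R_n\ge\frac{V\xi(1-\xi)}{2\{k(u)+1\}}>0 .
\]
\end{enumerate}
\end{theorem}

For a fixed OU process sampled at intervals $\rho_n\to0$, the norm of $\Sigma_n$ is $O(1/\rho_n)$. The condition on $\Sigma_n$ therefore holds when $n\rho_n\to\infty$, as it does in \cite{SS}.

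\begin{cor}\label{cor1}
Let $m$ and $\Sigma_n$ be as in Theorem~\ref{thm4}. For almost every Brownian path, $\hat f$ is consistent uniformly over $\Theta$. For a Lipschitz path satisfying Assumption~\ref{Atemp}, no estimator is.
\end{cor}

The second statement does not contradict the consistency theorem of \cite{SS}, which concerns a parametric response and assumes identifiability at the true parameter. The next result illustrates how a rate is obtained from Theorem~\ref{thm1}.

\begin{theorem}\label{thm5}
Let $x$ be a fractional Brownian motion with Hurst index $H\in(0,1)$, and let the eigenvalues of $\Sigma_n$ lie in a fixed compact subset of $(0,\infty)$. There is a constant $A$, depending only on $H$, for which the following holds almost surely. Let $I$ be any non-degenerate compact interval on which the local time of $x$ is positive, and let $m$ be uniform on the $x_i$ in $I$. Then, for some $c,C>0$ and all large $n$,
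\[
c\max\left\{n^{-1/3},\ \frac{n^{-(1-H)/2}}{\sqrt{\log n}}\right\}\le R_n\le\Lambda_n\le C\max\left\{n^{-1/3},\ n^{-(1-H)/2}(\log n)^A\right\}.
\]
The lower bound $c\,n^{-(1-H)/2}/\sqrt{\log n}$ remains valid if $f$ is known to have the form $\log(1+\gamma x)$.
\end{theorem}

In this setting, if $H\ge1/3$, the parametric form in \eqref{source} improves the minimax rate by at most a power of $\log n$. For a Brownian record, the rate is $n^{-1/4}$ up to logarithms, with or without that form.

\section{Discussion}\label{s5}

The upper bound in Theorem~\ref{thm1} uses neither normality nor monotonicity. It holds whenever $\TV(\theta)\le V$ and the errors are centred with covariance dominated by $\Sigma$. By Markov's inequality, the ball of radius $\Lambda/\alpha$ around $\hat f$, in the loss of \eqref{risk}, is then a confidence set of level $1-\alpha$ at every sample size.

The method takes $V$ and $\Sigma$ as inputs. If $V$ and the standard deviations of all contrasts are misjudged by at most a factor $t$, the objective in \eqref{program} changes by at most that factor, so the risk is at most $t^2\Lambda$. We have not studied a data-driven choice of these inputs, and we have not applied the method to ice core data.

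The results concern the worst case over $\Theta$ under absolute error. Faster convergence may be possible at particular parameter values, and we make no claim for squared error. Theorem~\ref{thm5}, unlike Theorems~\ref{thm2} and~\ref{thm4}, does not cover serial correlation tending to one. Finally, we take the recorded temperatures and accumulation rates as given. A monotone recalibration of the temperature proxy leaves the problem unchanged, but noise in the proxy and temperature-dependent distortions of the chronology lie outside model \eqref{model}.

\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

Each lemma is stated and proved after the first proof that uses it. The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal, except in the proof of Theorem~\ref{thm5}.

\section{Proofs of the theorems}

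\begin{proof}[Proof of Theorem~\ref{thm1}]
{\it Part (i)}: The random part of $\hat f(v)$ has mean absolute value at most $(w_v^\top\Sigma w_v)^{1/2}$. By \eqref{bias}, the average absolute bias is at most
\[
\sum_e|\nabla_e\theta|\sum_vm_v|F_v(e)|\le V\max_e\sum_vm_v|F_v(e)|.
\]
Hence the risk is at most $\Lambda$.

Now let an affine estimator $b_v+w_v^\top y$ have finite maximum risk $R'$. Since any constant can be added to $h$, each $w_v$ is a contrast. At $\theta=0$, symmetry of the errors and Jensen's inequality give
\[
R'\ge\sqrt{2/\pi}\sum_vm_v(w_v^\top\Sigma w_v)^{1/2},\qquad R'\ge\sum_vm_v|b_v|.
\]
At a parameter with a single jump of size $V$ across $e$, Jensen's inequality gives $R'\ge\sum_vm_v|b_v+VF_v(e)|$. Therefore $\Lambda\le(\sqrt{\pi/2}+2)R'\le4R'$.

{\it Part (ii)}: The second term of \eqref{program} equals $\max_{\mu\in\mathcal M}\sum_e\mu_e\sum_vm_v|F_v(e)|$. The minimax theorem \citep{Sion} gives
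\[
\Lambda=\max_{\mu\in\mathcal M}\sum_vm_v\min_{w_v}\Big\{(w_v^\top\Sigma w_v)^{1/2}+\sum_e\mu_e|F_v(e)|\Big\}.
\]
By \eqref{bias}, the expression in braces is the maximum of $w_v^\top\{r-r(\theta)\}+f(v)-\bar f$ over the compact convex set of pairs $(r,\theta)$ with
\[
r^\top\Sigma^{-1}r\le1,\qquad|\nabla_e\theta|\le\mu_e\ \ (e\in E),\qquad f(u_1)=h_1=0 .
\]
Exchange the minimum and the maximum again. The infimum over contrasts $w_v$ is $-\infty$ unless $r-r(\theta)$ is a constant vector. That constant can be absorbed in $h$, and the remaining maximum is $D_\mu(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The upper bound is in Theorem~\ref{thm1}. For the lower bound, we transfer the problem to a graph, decompose it there by Lemma~\ref{lem:cells}, and transfer the pieces back.

Let $\mu$ attain the maximum in Theorem~\ref{thm1}(ii). The vertices of the graph are the distinct temperatures, the ages $z_1,\ldots,z_n$, and auxiliary vertices $z'_1,\ldots,z'_{n-1}$. There are two sets of edges.
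\begin{itemize}
\item The set $E_0$ contains the steps $e\in E$, with lengths $\mu_e$. For each $i<n$ it also contains an edge from $x_i$ to $z'_i$, with the same length as the step $(z_i,z_{i+1})$. The total length is at most $2V$.
\item The set $E_1$ contains an edge from $z_i$ to $x_i$ with weight $p_i$, for each $i\le n$. It also contains an edge from $z'_i$ to $x_{i+1}$ with weight $q_i$, for each $i<n$.
\end{itemize}
We use the notation $\mathcal V$ and $\mathcal D$ of Lemma~\ref{lem:cells} for the variation on $E_0$ and the energy on $E_1$.

For $v\in\mathcal S$, take a pair $\theta=(f,h)$ attaining $D_\mu(v)$. Extend it to a function $\varphi_v$ on the graph by giving $z'_i$ the value $f(x_i)+h_{i+1}-h_i$. Its increments on $E_0$ are bounded by the lengths. Its increments on $E_1$ are $r_i(\theta)$ and $r_{i+1}(\theta)-r_i(\theta)$, so $\mathcal D(\varphi_v)=\En(\theta)\le1$ by Assumption~\ref{Aerror}. Lemma~\ref{lem:cells}, with $M=2V$, gives finitely many functions $\psi_\alpha$ such that
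\begin{equation}\label{family}
\mathcal D(\psi_\alpha)\le1,\qquad\sum_\alpha\mathcal V(\psi_\alpha)\le\frac V4,\qquad
\sum_vm_v\max_\alpha|\psi_\alpha(v)-\bar\psi_\alpha|\ge\frac{c\Lambda}{\log N}.
\end{equation}

Fix $\psi=\psi_\alpha$. Let $f$ and $h$ be its restrictions to the temperatures and the ages. Define $h'$ by $h'_1=0$ and $h'_{i+1}-h'_i=\psi(z'_i)-f(x_i)$. Put $r=r(f,h)$ and $r'=r(f,h')$. Let $P$ and $Q$ be the symmetric matrices of the two sums in Assumption~\ref{Aerror}, so that $\Sigma^{-1}=P+Q$. Then
\[
\mathcal D(\psi)=r^\top Pr+r'^\top Qr',\qquad\mathcal V(\psi)=\TV(f)+\TV(h)+\TV(h').
\]
We merge $h$ and $h'$ into one trend. With $S=(P+Q)^{-1}P$, set
\[
\theta_\alpha=(f,\ Sh+h'-Sh').
\]
Lemma~\ref{lem:smooth} gives $\TV(\theta_\alpha)\le2\mathcal V(\psi)$. The mean vector of $\theta_\alpha$ is $r''=(P+Q)^{-1}(Pr+Qr')$. By the Cauchy--Schwarz inequality,
\[
\En(\theta_\alpha)=r''^\top Pr+r''^\top Qr'\le\En(\theta_\alpha)^{1/2}\,\mathcal D(\psi)^{1/2},
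\]
so $\En(\theta_\alpha)\le1$. Finally, $\theta_\alpha$ and $\psi_\alpha$ agree on $\mathcal S$. The result follows from \eqref{family} and Lemma~\ref{lem:cube}.
\end{proof}

\begin{lemma}\label{lem:cells}
Consider a finite graph with edge sets $E_0$ and $E_1$. Let the edges of $E_0$ have lengths $\mu_e\ge0$ with sum at most $M$, where $M>0$. Let the edges of $E_1$ have weights $k_e\ge0$. For a function $\phi$ on the vertices, put
\[
\mathcal V(\phi)=\sum_{e\in E_0}|\nabla_e\phi|,\qquad\mathcal D(\phi)=\sum_{e\in E_1}k_e(\nabla_e\phi)^2 .
\]
Call $\phi$ admissible if $\mathcal D(\phi)\le1$ and $|\nabla_e\phi|\le\mu_e$ on $E_0$. Let $m$ be a probability vector on the vertices with support $\mathcal S$ of size $N\ge2$, and let a bar denote the mean under $m$. Suppose that $\varphi_v$ is admissible for each $v\in\mathcal S$. Then there is a finite family $(\psi_\alpha)$ with $\mathcal D(\psi_\alpha)\le1$ and $\sum_\alpha\mathcal V(\psi_\alpha)\le M/8$, such that
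\[
\sum_vm_v\max_\alpha|\psi_\alpha(v)-\bar\psi_\alpha|\ge\frac c{\log N}\sum_vm_v\{\varphi_v(v)-\bar\varphi_v\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Denote the sum on the right by $\Lambda_0$. We may assume $\Lambda_0>0$.

\medskip\noindent{\it Step 1: levels.}
Subtract from each $\varphi_v$ a median under $m$, and take the positive and negative parts. This gives $2N$ non-negative admissible functions $\phi_j$, each with $m\{\phi_j>0\}\le1/2$. Put $\rho=\max_j\phi_j$. Since $\varphi_v(v)-\bar\varphi_v\le\rho(v)+\bar\rho$, we have $\bar\rho\ge\Lambda_0/2$.

Regard each edge of $E_0$ as a unit interval, and extend the $\phi_j$ linearly along it. A \emph{point} is a vertex or a point of such an interval. Set
\[
\kappa=1+\log(4N),\qquad L=\lceil4\kappa\rceil,\qquad\tau_l=2^{l/L},\qquad\delta_l=\tau_l-\tau_{l-1}\quad(l\in\mathbb Z).
\]
The $\delta_l$ increase with $l$, and $\delta_l\le\tau_l/L$. For a point $s$, let $A_l(s)=\{j:\phi_j(s)\ge\tau_l\}$. For $v\in\mathcal S$ with $\rho(v)>0$, let $l(v)$ be the largest $l$ with $A_l(v)\ne\emptyset$. Sums involving $l(v)$ run over these $v$ only. Define
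\begin{equation}\label{W}
W=\sum_v\sum_{l\le l(v)}m_v\delta_l=\sum_vm_v\tau_{l(v)}\ge\frac{\bar\rho}2\ge\frac{\Lambda_0}4 .
\end{equation}

\medskip\noindent{\it Step 2: a random order.}
For a probability vector $\lambda$ on the $2N$ indices, write $\lambda(A)=\sum_{j\in A}\lambda_j$. Let $\lambda^*$ maximize
\[
\sum_v\sum_{l\le l(v)}m_v\delta_l\log\lambda(A_l(v)).
\]
After equal sets are grouped this is a finite sum. A maximizer therefore exists, and it gives positive mass to each set that occurs. The derivative at $\lambda^*$ in the direction of the point mass at $j$ is non-positive. This says that
\[
\sum_{(v,l):\,j\in A_l(v)}\frac{m_v\delta_l}{\lambda^*(A_l(v))}\le W .
\]
Let $\lambda$ be the average of $\lambda^*$ and the uniform vector. Then, for all $j$ and $l$,
\begin{equation}\label{balance}
\lambda_j\ge\frac1{4N},\qquad\sum_{v:\,j\in A_l(v)}\frac{m_v\delta_l}{\lambda(A_l(v))}\le2W .
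\end{equation}

Take independent exponential variables $Z_j$ with rates $\lambda_j$. Say that $i$ is earlier than $j$, written $i\prec j$, if $Z_i<Z_j$. An index $j\in A$ is the earliest element of $A$ with probability $\lambda_j/\lambda(A)$. Let $J_l(s)$ be the earliest element of $A_l(s)$, when that set is non-empty.

\medskip\noindent{\it Step 3: the pieces.}
Define
\[
\psi_{jl}(s)=\Big[\min\Big\{\delta_l,\ \ \phi_j(s)-\tau_l,\ \ \min_{i\prec j}\big(\tau_l-\phi_i(s)\big)\Big\}\Big]_+ .
\]
If $\psi_{jl}(s)>0$, then $J_l(s)=j$. Thus at most one function of each level is positive at any point.

Say that $s$ is \emph{captured} by $(j,l)$ if $J_{l-1}(s)=j$ and $j\in A_{l+1}(s)$. In that case $\psi_{jl}(s)=\delta_l$. Say that $s$ is \emph{exposed} at level $l$ if $A_{l-1}(s)\ne\emptyset$ and $s$ is not captured at that level. If $s$ is not exposed at level $l$, then every $\psi_{jl}(s)$ equals $0$ or $\delta_l$.

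When $A_{l-1}(s)\neq\emptyset$, the probability of exposure is $1-\lambda(A_{l+1}(s))/\lambda(A_{l-1}(s))$. At most two of these levels have $A_{l+1}(s)=\emptyset$. For the others we use $1-t\le\log(1/t)$, and the logarithms telescope. By \eqref{balance}, every point $s$ satisfies
\begin{equation}\label{exposed}
\sum_l\Pr(s\text{ is exposed at level }l)\le2+2\log(4N)=2\kappa .
\end{equation}

\medskip\noindent{\it Step 4: gain and variation.}
Define the gain of a piece by $G_{jl}=\delta_l\,m\{v:v\text{ is captured by }(j,l)\}$. At each level $l\le l(v)$, the vertex $v$ is either captured or exposed. Hence \eqref{W} and \eqref{exposed} give
\begin{equation}\label{gain}
\E\sum_{j,l}G_{jl}\ge W-2\kappa\sum_vm_v\delta_{l(v)}\ge W-\frac{2\kappa W}L\ge\frac W2 .
\end{equation}

Along an edge $e\in E_0$, each $\psi_{jl}$ is piecewise linear with absolute slope at most $\mu_e$. Where its derivative exists and is non-zero, its value lies strictly between $0$ and $\delta_l$. At a given point and level this can happen for only one $j$, and only if the point is exposed. Integrating \eqref{exposed} along the edges, we get
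\begin{equation}\label{variation}
\E\sum_{j,l}\mathcal V(\psi_{jl})\le2\kappa M\le\frac{LM}2 .
\end{equation}

\medskip\noindent{\it Step 5: energy.}
Let $\phi_i^l$ be $\phi_i$ clipped to the interval $[\tau_{l-1},\tau_{l+1}]$. These intervals cover almost every positive number twice. Therefore $\sum_l|\nabla_e\phi_i^l|\le2|\nabla_e\phi_i|$, and each term of this sum is at most $|\nabla_e\phi_i|$. It follows that
\begin{equation}\label{clip}
\sum_l\mathcal D(\phi_i^l)\le2 .
\end{equation}

Replacing every $\phi_i$ by $\phi_i^l$ does not change $\psi_{jl}$. Hence $|\nabla_e\psi_{jl}|\le\max_{i\preceq j}|\nabla_e\phi_i^l|$. Also, $\nabla_e\psi_{jl}=0$ unless $J_l(s)=j$ at an endpoint $s$ of $e$. Thus
\begin{equation}\label{edge}
(\nabla_e\psi_{jl})^2\le\sum_{s\in e}\sum_i\one\{J_l(s)=j,\ i\preceq j\}\,(\nabla_e\phi_i^l)^2,
\end{equation}
where the first sum is over the two endpoints. We claim that, for every vertex $s$ and all $i$ and $l$,
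\begin{equation}\label{claim}
\E\sum_jG_{jl}\,\one\{J_l(s)=j,\ i\preceq j\}\le4W\lambda_i .
\end{equation}

To see this, use $G_{jl}\le\sum_vm_v\delta_l\one\{J_l(v)=j\}$. By \eqref{balance}, the term $j=i$ contributes at most $2W\lambda_i$. For $j\ne i$, consider the event $\{J_l(v)=J_l(s)=j,\ i\prec j\}$, and put $A=A_l(v)\cup A_l(s)$. The event is empty unless $j\in A_l(v)\cap A_l(s)$ and $i\notin A$. In that case its probability is
\[
\int_0^\infty\lambda_je^{-\lambda(A)t}(1-e^{-\lambda_it})\,dt\le\frac{\lambda_i\lambda_j}{\lambda(A)^2}\le\frac{\lambda_i\lambda_j}{\lambda(A_l(v))\,\lambda(A_l(s))}.
\]
Multiply by $m_v\delta_l$, sum over $v$ using \eqref{balance}, and then sum over $j\in A_l(s)$. The result is at most $2W\lambda_i$, which proves \eqref{claim}. Combining \eqref{clip}--\eqref{claim}, we obtain
\begin{equation}\label{energy}
\E\sum_{j,l}G_{jl}\,\mathcal D(\psi_{jl})\le8W\sum_i\lambda_i\sum_l\mathcal D(\phi_i^l)\le16W .
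\end{equation}

\medskip\noindent{\it Step 6: selection.}
Discard the pieces with $\mathcal D(\psi_{jl})>64$. By \eqref{energy}, their expected total gain is at most $W/4$. Choose an independent uniform residue modulo $L$, and retain only the remaining pieces whose level has that residue. Let $G$ be the sum of the gains of the retained pieces, and $T$ the sum of their variations. By \eqref{gain} and \eqref{variation},
\[
\E G\ge\frac W{4L},\qquad\E T\le\frac M2 .
\]
Hence some outcome satisfies $G\ge W(1+T/M)/(6L)$. Fix it, and put $t=1/\{8(1+T/M)\}$. Then
\[
64t^2\le1,\qquad tT\le\frac M8,\qquad tG\ge\frac W{48L}.
\]

For each $v\in\mathcal S$ captured by a retained piece, select the retained piece of highest level that captures it. Let $(\psi_\alpha)$ consist of the distinct selected pieces, multiplied by $t$. This family is finite and satisfies the bounds on $\mathcal D$ and $\mathcal V$.

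Since $\delta_{l-L}=\delta_l/2$, the piece selected for $v$ accounts for at least half of the contribution of $v$ to $G$. If this piece is $\psi_{jl}$, then $\psi_{jl}(v)=\delta_l$. Also $\bar\psi_{jl}\le\delta_l/2$, because $m\{\phi_j>0\}\le1/2$. Therefore
\[
\sum_vm_v\max_\alpha|\psi_\alpha(v)-\bar\psi_\alpha|\ge\frac{tG}4\ge\frac W{192L}\ge\frac{\Lambda_0}{768L}.
\]
Since $L\le C\log N$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{Aerror}, the matrix $S=(P+Q)^{-1}P$ satisfies $\TV(Sh)\le\TV(h)$ for every $h\in\mathbb R^n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
By the Jordan decomposition, we may assume that $h$ is non-decreasing. Put $\tilde h=Sh$, $d_i=\tilde h_{i+1}-\tilde h_i$ and $t_i=q_id_i$, with $t_0=t_n=0$. The equation $(P+Q)\tilde h=Ph$ reads
\begin{equation}\label{resolvent}
h_i=\tilde h_i+(t_{i-1}-t_i)/p_i .
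\end{equation}
Taking differences gives
\[
0\le h_{i+1}-h_i=d_i+\frac{t_i-t_{i+1}}{p_{i+1}}+\frac{t_i-t_{i-1}}{p_i}.
\]
At a negative minimum of $(t_i)$ the right side would be negative, so all $t_i\ge0$. This gives $d_i\ge0$ when $q_i>0$. When $q_i=0$ we have $t_i=0$, and the last display again gives $d_i\ge0$. Thus $\tilde h$ is non-decreasing. By \eqref{resolvent}, $\tilde h_1\ge h_1$ and $\tilde h_n\le h_n$, which proves the lemma.
\end{proof}

The next lemma is a version of the hypercube bound of \cite{Assouad}. It holds for every $\Sigma$.

\begin{lemma}\label{lem:cube}
Let $\theta_\alpha=(f_\alpha,h_\alpha)$ be finitely many pairs, not necessarily monotone, with $\En(\theta_\alpha)\le1$ and $\sum_\alpha\TV(\theta_\alpha)\le V$. Then
\[
R\ge\frac14\sum_vm_v\max_\alpha|f_\alpha(v)-\bar f_\alpha| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Let $\theta^*$ vanish at $u_1$ and $z_1$, and have increments $\nabla_e\theta^*=\sum_\alpha\max(-\nabla_e\theta_\alpha,0)$. For any $\omega_\alpha\in\{0,1\}$, the increment of $\theta^*+\sum_\alpha\omega_\alpha\theta_\alpha$ across $e$ lies between $0$ and $\sum_\alpha|\nabla_e\theta_\alpha|$. All these parameters thus belong to $\Theta$. Give them the uniform prior.

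Fix $v$ and $\alpha$, and condition on all coordinates of $\omega$ except $\omega_\alpha$. The two remaining Gaussian laws have Mahalanobis distance at most one. The minimum of their densities therefore has integral at least $2\Phi(-1/2)>1/2$, where $\Phi$ is the standard normal distribution function. Their targets at $v$ differ by $|f_\alpha(v)-\bar f_\alpha|$. So the Bayes risk at $v$ is at least a quarter of this difference. Maximize over $\alpha$ and average over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
As in \cite{LR}, we use an expander. For a permutation $\pi$ of $\{1,\ldots,N\}$, let $\Gamma$ be the multigraph with edges $\{a,a+1\}$ and $\{\pi^{-1}(a),\pi^{-1}(a+1)\}$, $a<N$. We first show that, for a universal $\eta>0$ and some $\pi$, every set of $s\le N/2$ vertices has at least $\eta s$ outgoing edges.

A non-empty proper subset of a path has at least as many outgoing edges as runs. So if a set $U$ of size $s$ violates the claim, both $U$ and $\pi(U)$ have at most $\eta s$ runs, and $s\ge1/\eta$. There are $\binom{N+1}{2j}$ sets with $j$ runs, and hence at most $\{eN/(\eta s)\}^{2\eta s}$ sets with at most $\eta s$ runs. For a uniform $\pi$, the probability of a violation of size $s$ is therefore at most
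\[
\{eN/(\eta s)\}^{4\eta s}(s/N)^s\le(2/3)^s
\]
when $\eta$ is small. The sum over $s\ge1/\eta$ is then less than one. Fix a permutation with no violation. Integrating over the level sets on either side of a median gives, for every function $\phi$,
\begin{equation}\label{cheeger}
\sum_a|\phi(a)-\bar\phi|\le\frac2\eta\sum_{e\in\Gamma}|\nabla_e\phi| .
\end{equation}

Let the record consist of $N$ consecutive blocks of $N^2$ observations, with temperature $\pi(a)$ in block $a$. The block means follow model \eqref{model}, with a monotone parameter of variation at most one and errors $\bar\varepsilon_a$ of standard deviation $1/N$. Fit them by least absolute deviations over this parameter space. The estimation error $(\tilde f,\tilde h)$ has variation at most $2$, and
\[
\sum_a|\tilde f(\pi(a))-\tilde h_a|\le2\sum_a|\bar\varepsilon_a| .
\]
Hence the variation of $\tilde f\circ\pi$ on $\Gamma$ is at most $2+4\sum_a|\bar\varepsilon_a|$, which has mean at most $6$. By \eqref{cheeger}, $R\le12/(\eta N)$.

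For the bound on $\Lambda$, put $\mu_e=1/(2N)$ on the temperature steps and on the age steps between blocks, and $\mu_e=0$ elsewhere. Given $v=\pi(a_0)$, let both $f(\pi(a))$ and the value of $h$ on block $a$ equal $-\operatorname{dist}_\Gamma(a_0,a)/(2N)$. This pair respects $\mu$ and has zero energy. The degrees in $\Gamma$ are at most four, so the average distance from $a_0$ is at least $c\log N$. Thus $D_\mu(v)\ge c(\log N)/N$ for every $v$, and Theorem~\ref{thm1}(ii) completes the proof.
\end{proof}

In the remaining proofs, for a set $G$ of consecutive temperatures or consecutive ages, $\mu(G)$ denotes the sum of $\mu_e$ over the steps inside $G$.

\begin{proof}[Proof of Theorem~\ref{thm4}]
{\it Part (i)}: Let $\omega_n$ be the supremum of $\sum_vm_v|f(v)-\bar f|$ over all pairs with $\TV(\theta)\le V$ and $\En(\theta)\le1$. Split the temperatures into $K$ groups of consecutive values, each of mass between $1/(2K)$ and $2/K$. For $v$ in a group $G$, comparing $f(v)$ with the mean of $f$ over $G$ gives $D_\mu(v)\le\mu(G)+2K\omega_n$. By Theorem~\ref{thm1}(ii),
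\[
\Lambda_n\le2V/K+2K\omega_n .
\]
It is therefore enough to show that $\omega_n\to0$.

Suppose otherwise. Along a subsequence there are pairs $(f_n,h_n)$ with variation at most $V$, energy at most one, $\bar f_n=0$, and $n^{-1}\sum_i|f_n(x_i)|\ge\eta>0$. The condition on $\Sigma_n$ gives
\[
\frac1n\sum_i\{f_n(x_i)-h_{n,i}\}^2\to0 .
\]
Extend $f_n$ to a step function on $\mathbb R$ with the same variation, and put $h_n(t)=h_{n,\lceil nt\rceil}$. Both sequences are uniformly bounded. Apply Helly's selection theorem to their monotone parts. Along a further subsequence, they converge pointwise to functions $f$ and $h$ of bounded variation. Moreover, $f_n(v_n)\to f(v)$ whenever $v_n\to v$ and $v$ lies outside a fixed countable set.

The level sets of $x$ are null, so bounded convergence gives
\[
f\circ x=h\ \text{ almost everywhere},\qquad\int_0^1f\circ x=0,\qquad\int_0^1|f\circ x|\ge\eta .
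\]
We may take $f$ and $h$ to be right continuous. By the coarea formula, $\one\{f>s\}$ and $\one\{h>s\}$ have finitely many jumps for almost every $s$. Choose such an $s$ for which $\{f\circ x>s\}$ has measure strictly between zero and one. Then $\one\{f>s\}$ takes different constant values on $(u-\delta,u)$ and $(u,u+\delta)$, for some interior level $u$ and some $\delta>0$.

The jumps of $\one\{h>s\}$ split $[0,1]$ into finitely many intervals, on each of which $\one\{f\circ x>s\}$ is constant almost everywhere. On such an interval $x-u$ cannot take both signs, because the continuous path would then spend positive time in both $(u-\delta,u)$ and $(u,u+\delta)$. Hence $k(u)<\infty$, a contradiction.

{\it Part (ii)}: Let $f$ be zero below $u$ and one above $u$. At most one $x_i$ equals $u$. If one does, give $f(u)$ the value of $f$ at an observation adjacent in age. The sequence $h_i=f(x_i)$ then has variation at most $k(u)$. The pair $V(f,h)/\{k(u)+1\}$ has variation at most $V$ and zero energy. Since $\sum_vm_v|f(v)-\bar f|\to2\xi(1-\xi)$, Lemma~\ref{lem:cube} gives the result.
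\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Brownian motion satisfies Assumption~\ref{Atemp} almost surely. Suppose that an interior level $u$ has $k(u)<\infty$. Take a longest alternating sequence of times, and assume by symmetry that $x(t_0)<u<x(t_1)$. Put $t=\inf\{s>t_0:x(s)>u\}$. Then $x\le u$ on $[t_0,t]$, and $x\ge u$ on $[t,t_1]$ by maximality. So $t$ is a local point of increase. Almost surely, Brownian motion has no local point of increase or decrease \citep{DEK}. Hence Theorem~\ref{thm4}(i) applies.

A Lipschitz path has bounded variation. By Banach's indicatrix theorem, it takes almost every value only finitely often. Hence Theorem~\ref{thm4}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
We use three standard properties of fractional Brownian motion.
\begin{enumerate}[(a)]
\item Almost surely, $|x(t)-x(s)|\le C|t-s|^H\sqrt{\log(1/|t-s|)}$ for all small $|t-s|$, where $C$ is non-random.
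\item For $s<t$, given the path on $[0,s]$, the variable $x(t)$ is Gaussian with standard deviation at least $c(t-s)^H$. This follows from the moving average representation of \cite{MVN}.
\item Almost surely, the occupation measure of $x$ has a continuous density $\ell$, the local time \citep{Berman}.
\end{enumerate}

\medskip\noindent{\it Step 1: nearby temperatures occur at similar ages.}
Put $b=n^{-1/2}$, and call the intervals $[ab,(a+1)b)\subset[-n,n]$, $a\in\mathbb Z$, \emph{bins}. The distance between two bins is the distance between their left endpoints. Fix $\eta\in(0,1]$ with $H(1+\eta)<1$, and put $A=6/\eta$. For $k=\lceil\sqrt n\rceil$ or $k=n$, split the indices into \emph{blocks} $J$ of $k$ consecutive indices, the last possibly shorter. Set
\[
s_k=(k/n)^H,\qquad\beta_k=kb/s_k\ge n^{H/2},\qquad d_k=s_k(\log n)^{-A}.
\]
Let $\nu_J(B)$ count the $i\in J$ with $x_i\in B$, and let $\nu(B)$ be the total count.

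Take bins $B,B'$ within distance $d_k$, and put $Y_j=\one\{x_j\in B\}-\one\{x_j\in B'\}$. Let $\mathcal F_i$ be generated by the path up to time $i/n$. A Gaussian density with standard deviation at least $s$ is bounded by $C/s$ and has derivative bounded by $C/s^2$. By (b), for $i<j$ and $s=\{(j-i)/n\}^H$,
\[
\E(|Y_j|\mid\mathcal F_i)\le Cb/s,\qquad|\E(Y_j\mid\mathcal F_i)|\le Cb\,d_k^\eta/s^{1+\eta}.
\]
The sums of these bounds over $i<j\le i+k$ are at most $C\beta_k$ and $C\beta_k(\log n)^{-6}$, respectively. Expanding the square, we get, for $i<i'\le i+k$,
\[
\E\{(Y_{i+1}+\cdots+Y_{i'})^2\mid\mathcal F_i\}\le C\beta_k\{1+\beta_k(\log n)^{-6}\}\le C\beta_k^2(\log n)^{-6}.
\]
Apply Lemma~\ref{lem:tail} with $t$ a large multiple of $\log n$. There are only polynomially many blocks and bins. By the Borel--Cantelli lemma, almost surely for large $n$,
\begin{equation}\label{counts}
|\nu_J(B)-\nu_J(B')|\le C\beta_k(\log n)^{-2}
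\end{equation}
for all blocks $J$ and all bins within distance $d_k$.

First take $k=n$, so that $\beta_k=\sqrt n$. Let $U$ be a union of $\lfloor d_n/b\rfloor$ consecutive bins. By (a) and (c), the fraction of observations in $U$ is $\int_U\ell+O(n^{-H}\sqrt{\log n})$. Together with \eqref{counts}, this shows that $\nu(B)/\sqrt n$ differs from $\ell$ on $B$ by $o(1)$, uniformly in $B$. Hence
\begin{equation}\label{occupation}
c\sqrt n\le\nu(B)\le C\sqrt n\qquad\text{for all bins meeting }I.
\end{equation}

From now on, $k=\lceil\sqrt n\rceil$ and $d=d_k$. Suppose that a block has an observation in a bin $B$ with left endpoint $u$. By (a), $|x(ak/n)-u|\le\Delta$ at an adjacent time $ak/n$ with $1\le a\le n/k$, where $\Delta=Cs_k\sqrt{\log n}$. Each such time is adjacent to at most two blocks. By (b), the conditional expected number of these visits after any time $ak/n$, $a\ge0$, is at most
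\[
C\Delta\sum_{1\le j\le n/k}(jk/n)^{-H}\le C\Delta n/k .
\]
Expanding the square bounds the conditional second moment by $C(\Delta n/k)^2$. We apply Lemma~\ref{lem:tail} and the Borel--Cantelli lemma again. Almost surely for large $n$, each bin is visited by at most $C(n/k)s_k(\log n)^{3/2}$ blocks.

With \eqref{counts}, this gives $\sum_J|\nu_J(B)-\nu_J(B')|\le C\sqrt{n/\log n}$. By \eqref{occupation}, any two bins that meet $I$ and are within distance $d$ satisfy
\begin{equation}\label{matching}
\sum_J\min\{\nu_J(B),\nu_J(B')\}\ge c\sqrt n .
\end{equation}

\medskip\noindent{\it Step 2: the upper bound.}
We now consider only bins that meet $I$. Fix $\mu\in\mathcal M$ and a pair $\theta=(f,h)$ with $|\nabla_e\theta|\le\mu_e$ and $\En(\theta)\le1$. Then $\sum_ir_i(\theta)^2\le C$. Let $J(i)$ be the block containing $i$, and put $\zeta_i=|r_i(\theta)|+\mu(J(i))$. Then $\sum_i\zeta_i\le C\sqrt n$, and
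\[
|f(x_i)-f(x_{i'})|\le\zeta_i+\zeta_{i'}\qquad\text{whenever }J(i)=J(i').
\]

Choose an observed temperature $v_B$ in each bin. By \eqref{matching}, two distinct bins within distance $d$ contain at least $c\sqrt n$ disjoint pairs of observations, with one member in each bin and both in the same block. Averaging over these pairs gives
\begin{equation}\label{gradient}
|f(v_B)-f(v_{B'})|\le\chi_B+\chi_{B'},\qquad\text{where }\ \chi_B=\mu(B)+\frac C{\sqrt n}\sum_{i:\,x_i\in B}\zeta_i .
\end{equation}
Note that $\sum_B\chi_B\le C$.

Split the bins into windows, each containing between $d/(8b)$ and $d/(2b)$ consecutive bins. In each window pick a bin with the smallest $\chi_B$. The values of $\chi_B$ at the picked bins sum to at most $Cb/d$. Chaining \eqref{gradient} through these bins, we get, for any two bins,
\begin{equation}\label{chain}
|f(v_B)-f(v_{B'})|\le\chi_B+\chi_{B'}+Cb/d .
\end{equation}

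Next split the bins into groups $G$ of order $n^{1/6}$ consecutive bins. By \eqref{occupation}, a group contains at most $Cn^{2/3}$ observations, and $m(G)\le Cn^{-1/3}$. Let $B$ minimize $\chi_B$ within $G$. Bound this minimum by the average, and apply the Cauchy--Schwarz inequality to the $r_i(\theta)$. For every observed temperature $v\in G$, this gives
\[
|f(v)-f(v_B)|+\chi_B\le X_G,\qquad X_G=2\mu(G)+Cn^{-1/3}+Cn^{-2/3}\sum_{i:\,x_i\in G}\mu(J(i)).
\]
The numbers $X_G$ do not depend on $\theta$. By \eqref{chain}, $|f(v)-f(v')|\le X_G+X_{G'}+Cb/d$ for $v\in G$ and $v'\in G'$. Therefore
\[
\sum_vm_vD_\mu(v)\le2\sum_Gm(G)X_G+Cb/d\le C\left(n^{-1/3}+k/n+b/d\right).
\]
Since $b/d\le n^{-(1-H)/2}(\log n)^A$, the upper bound follows from Theorem~\ref{thm1}.

\medskip\noindent{\it Step 3: the lower bounds.}
Split the observed temperatures in $I$ into order $n^{1/3}$ runs, each of order $n^{2/3}$ consecutive values. Let $f_\alpha$ be $cn^{-1/3}$ times the indicator of the $\alpha$th run, and let $h_\alpha=0$. For small $c$, Lemma~\ref{lem:cube} applies and gives $R_n\ge cn^{-1/3}$.

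For the second bound, take $f(u)=\log(1+\gamma u)$ with $\gamma=c\,n^{-(1-H)/2}/\sqrt{\log n}$. Let $h_i$ be the value of $f$ at the first observation of block $J(i)$. By (a), the pair $\theta=(f,h)$ satisfies
\[
\En(\theta)\le Cn\gamma^2s_k^2\log n,\qquad\TV(\theta)\le C\gamma\left\{1+(n/k)s_k\sqrt{\log n}\right\}.
\]
For small $c$, these are at most $1$ and $V$, respectively. By \eqref{occupation}, $\sum_vm_v|f(v)-\bar f|\ge c\gamma$. Lemma~\ref{lem:cube}, applied to this single pair, gives $R_n\ge c\gamma$. Since $f$ is increasing, the two parameters used in the proof of that lemma have response curves $0$ and $\log(1+\gamma u)$. The bound thus holds in the parametric submodel as well.
\end{proof}

The last lemma is a discrete form of the John--Nirenberg inequality.

\begin{lemma}\label{lem:tail}
Let $Y_1,\ldots,Y_k$ be adapted to $(\mathcal F_i)$, with $|Y_j|\le1$. Suppose that, for some $s\ge1$,
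\[
\E\{(Y_{i+1}+\cdots+Y_k)^2\mid\mathcal F_i\}\le s^2,\qquad0\le i<k .
\]
Then $\Pr(|Y_1+\cdots+Y_k|>5ts)\le4^{-t}$ for every positive integer $t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The martingale $M_i=\E(Y_1+\cdots+Y_k\mid\mathcal F_i)$ is within $s$ of $Y_1+\cdots+Y_i$. Hence $|M_0|\le s$, and the increments of $M$ are bounded by $3s$. Its remaining conditional variance at any stopping time is at most $s^2$. By Doob's inequality, the conditional probability that $M$ subsequently moves a distance of at least $2s$ is at most $1/4$. When such a move is first completed, its size is at most $5s$. The event $|M_k|>5ts$ thus requires at least $t$ successive moves, and has probability at most $4^{-t}$.
\end{proof}

\end{document}
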